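# Tight Approximation Thresholds for Incremental Cut under Unique Games and Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

In *incremental cut*, edges arrive on a known schedule, and a source must be kept apart from a sink by a cut that only grows. Doubling approximates the min ratio objective within 4 and the min sum objective within $\mathrm e$. We show that both factors are optimal under standard hypotheses, even in undirected unweighted graphs. Under the Unique Games Conjecture, the min sum threshold for each fixed number $k\ge2$ of levels is an explicit constant $\beta_k$, where $\beta_2=4/3$ and $\beta_k\to\mathrm e$. Under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish optimal ratio at most $1+\varepsilon$ from optimal ratio at least $4-\varepsilon$, once $k$ is a large enough constant. With no hypothesis, $\beta_k$ and 4 are the integrality gaps of the natural linear program. The proofs rest on a network in which every solution acts like a *memoryless* strategy for online bidding, and on a theorem that such strategies cannot beat 4 even with randomization.

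## 1 Introduction

Imagine an agency that must keep an invasive species out of a lake while new canals open according to a published plan. It does so by placing permanent barriers in the waterways. For any one year, the cheapest set of barriers is a minimum cut. The agency would like this year's barriers to remain useful next year, so that it never owns many more than it needs. Suppose that an almost perfect plan exists, one that is within one percent of optimal in every year. How good a plan can the agency compute?

This is the incremental cut problem (IC) of Hartline and Sharp [1]. Their general algorithm solves each year separately and buys a whole new solution whenever the cost doubles. It stays within a factor 4 of every year's optimum. It makes no attempt to find cuts that share edges, so one would expect flows or linear programming to do better. We show that, under standard hypotheses, no efficient method does.

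**Motivation and Related Work.** Hartline and Sharp turn any $\alpha$-approximation for a covering problem into a $4\alpha$-approximation for its min ratio and min sum versions, and they leave open whether this loss is necessary. They prove directed IC NP-hard under both objectives. For undirected IC they prove hardness only when each level has a prescribed budget. We know of no stronger published lower bounds for IC. Multistage cut problems [7] are related, but do not require nested graphs or nested solutions.

Doubling also appears in work of Charikar, Naor and Schieber [2] on multicast trees, where randomization improves 4 to $\mathrm e$ for a sum objective, and in the framework of Lin et al. [4]. Ahmed et al. [5] optimize the method for a fixed number of levels and compute the constants that we call $\beta_k$. The underlying game is *online bidding*, whose deterministic and randomized ratios are exactly 4 and $\mathrm e$; see Chrobak et al. [3].

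The bidding lower bounds do not settle approximability. They give instances in which every nested solution is expensive, including the optimal one. Indeed, particular problems can beat doubling: min sum incremental edge cover is in P [1], and Karpinski et al. [6] improve on the bound of [2] for Steiner trees. A lower bound for IC must hide an almost perfect nested solution in a network whose individual levels are all solvable exactly.

**Our Results.** We prove three statements about IC.

1. Under the Unique Games Conjecture (UGC) [8], the best approximation factor for min sum with $k$ levels is $\beta_k$, for every fixed $k\ge2$. When $k$ is unrestricted it is $\mathrm e$.
2. Under the Small-Set Expansion Hypothesis (SSEH) [10], the best approximation factor for min ratio with unrestricted $k$ is 4. Thus the algorithm of [1] is optimal for IC.
3. Unconditionally, the natural linear program has integrality gap $\beta_k$ for $k$-level min sum, and 4 for min ratio with unrestricted $k$.

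A proof of the UGC has recently been announced [9]. Given that result, the first statement needs only P $\ne$ NP.

The factor 4 is the delicate one. Minimum cuts that cross can be recombined, so an algorithm can follow different doubling schedules in different parts of the network. This imitates randomized bidding and suggests a threshold of $\mathrm e$. We cannot prevent such mixing. Instead, our network forces a cut to forget, level by level, how it divided the network into parts. We then prove that randomization with this kind of forgetting has ratio 4.

Our passage from a gap instance to hardness follows the approach of Manokaran et al. [12] and Ene, Vondrák and Wu [13]. It uses the noise test of [14, 15] and the permuted tuples of [10]. The new ingredients are the gap instance and the bidding theorem.

Section 2 fixes notation and Section 3 states the results. Section 4 builds the gap instance, Section 5 proves the bidding theorem, and Section 6 lists open questions. The reductions are in Appendices A and B.

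## 2 The Model

**Incremental Cut.** An instance is an undirected multigraph with terminals $s,t$. Each edge $e$ has a weight $w_e$ and an arrival level in $[k]=\{1,\dots,k\}$. The graph $G_h$ consists of the edges that have arrived by level $h$, and $OPT_h$ is the weight of its minimum $s$-$t$ cut. A solution is a sequence $\mathbf S$ of edge sets $S_1\subseteq\dots\subseteq S_k$ such that $S_h$ separates $s$ from $t$ in $G_h$. Writing $v(S)$ for the weight of $S$, the objectives are
$$\mathcal R(\mathbf S)=\max_h \frac{v(S_h)}{OPT_h},\qquad \mathcal V(\mathbf S)=\sum_h v(S_h).$$

**Labelings.** Call the elements of $\Omega=\{-1,1\}^k$ *patterns*. A *labeling* $f=(f_1,\dots,f_k)$ gives every vertex a pattern, with $f(s)=(-1,\dots,-1)$ and $f(t)=(1,\dots,1)$. Patterns $x,x'$ *conflict on $e$ by level $h$* if $x_\ell\neq x'_\ell$ for some $\ell\le h$ with $e\in G_\ell$. Let $\mathrm{cost}_h(f)$ be the weight of the edges whose end labels conflict by level $h$.

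These edge sets form a solution. Conversely, any solution gives a labeling with $\mathrm{cost}_h(f)\le v(S_h)$: let $f_\ell=-1$ exactly on the component of $s$ in $G_\ell-S_\ell$.

**Local Solutions.** The natural linear program assigns lengths $z_{e,h}\ge0$, nondecreasing in $h$, such that every $s$-$t$ path of $G_h$ has length at least 1 at level $h$. Its cost at level $h$ is $\sum_e w_ez_{e,h}$, which is at least $OPT_h$.

A *local solution* of width $M$ gives each vertex $u$ a string $x_u\in\Omega^M$, and each edge $e=uu'$ a permutation $\gamma_e$ of $[M]$. The strings at the terminals repeat the terminals' patterns. Let $z_{e,h}$ be the fraction of $i\in[M]$ for which $x_u(i)$ and $x_{u'}(\gamma_e i)$ conflict on $e$ by level $h$. These lengths are feasible for the linear program, because the fraction of entries with $h$th bit 1 changes by at most $z_{e,h}$ along an edge of $G_h$. The costs of the local solution are those of $z$.

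**Bidding.** Fix positive integers $c_1\le\dots\le c_k$. A *strategy* is a random sequence $J_1,\dots,J_k$ with $\ell\le J_\ell\le k$. We think of $J_\ell$ as the level whose minimum cut is used at level $\ell$. The cost through level $h$ is
$$T_h=\mathbb E\sum_{j\in\{J_1,\dots,J_h\}}c_j ,$$
where a repeated bid is paid for once. The strategy is *memoryless* if there are independent random variables $\tau_1,\dots,\tau_k$ such that each event $\{J_\ell=j\}$ is determined by $\tau_\ell,\dots,\tau_j$.

Let $\mathrm{bid}(c)$ be the least value of $\sum_hT_h$ over deterministic strategies. No random strategy does better. Define
$$\beta_k=\sup_c\ \frac{\mathrm{bid}(c)}{c_1+\dots+c_k}.$$
For example, $\beta_2=4/3$, $\beta_3=3/2$ and $\beta_{100}\approx2.351$ [5].

## 3 Approximation Thresholds

### 3.1 Hardness

Both theorems hold for unweighted graphs, undirected or directed.

**Theorem 3.1** *Assume the UGC. For every $k\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish $k$-level IC instances that have a solution with $\mathcal R\le1+\varepsilon$ from those in which every solution has $\mathcal V\ge(\beta_k-\varepsilon)\sum_hOPT_h$.*

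**Theorem 3.2** *Assume the SSEH. For every $\varepsilon>0$ there is a $k$ such that it is NP-hard to distinguish $k$-level IC instances that have a solution with $\mathcal R\le1+\varepsilon$ from those in which every solution has $\mathcal R\ge4-\varepsilon$.*

Theorem 3.2 uses only one consequence of the SSEH, a constant-factor hardness statement for balanced cuts (Hypothesis B.1). The appendices derive both theorems from the following unconditional results.

**Theorem 3.3** *For all $k\ge2$, positive integers $c_1\le\dots\le c_k$, and $0<\varepsilon<1$, there is an undirected instance $G$ such that:*

*(i) some local solution costs at most $c_h+\varepsilon$ at every level $h$;*

*(ii) for every labeling $f$ with $\mathrm{cost}_k(f)\le4kc_k$, some memoryless strategy satisfies $T_h\le\mathrm{cost}_h(f)+\varepsilon$ for all $h$;*

*(iii) $|OPT_h-c_h|\le\varepsilon$ for all $h$.*

**Theorem 3.4** *For every $1\le\rho<4$ there are $k$ and $c$ such that every memoryless strategy has $T_h>\rho c_h$ for some $h$.*

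**Corollary 3.5** *Every labeling $f$ of $G$ has $\sum_h\mathrm{cost}_h(f)\ge\mathrm{bid}(c)-k\varepsilon$. If $c$ comes from Theorem 3.4, then also $\mathrm{cost}_h(f)\ge\rho c_h-\varepsilon$ for some $h$.*

**Proof.** If $\mathrm{cost}_k(f)\le4kc_k$, apply Theorem 3.3(ii). Otherwise level $k$ alone gives both bounds, since $\mathrm{bid}(c)\le kc_k$. □

### 3.2 Matching Algorithms

Hartline and Sharp [1, Theorem 4.2] compute a solution with $\mathcal R\le4$. The min sum upper bound below is the argument of [2, 5]. We include it together with the limit of $\beta_k$.

**Theorem 3.6** *A solution with $\mathcal V\le\beta_k\sum_hOPT_h$ can be found in polynomial time. Moreover, $\beta_k\le\mathrm e$ and $\beta_k\to\mathrm e$.*

**Proof.** Given a deterministic strategy, set $b_0=0$ and $b_i=J_{b_{i-1}+1}$ until $b_m=k$. Keeping only these bids does not increase the cost. Hence
$$\mathrm{bid}(c)=\min_{0=b_0<\dots<b_m=k}\ \sum_{i=1}^m(k-b_{i-1})c_{b_i}.$$
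This is a shortest path problem. Solve it with $c_h=OPT_h$, and buy a minimum cut of $G_{b_i}$ at level $b_{i-1}+1$. Edges that have not yet arrived can be bought on arrival.

For the upper bound on $\beta_k$, pick $U$ uniformly from $[0,1)$. Let $R_\ell$ be the least number of the form $\mathrm e^{i+U}$, $i\in\mathbb Z$, that is at least $c_\ell$. Let $J_\ell$ be the last $j$ with $c_j\le R_\ell$. Then $T_h\le\frac{\mathrm e}{\mathrm e-1}\mathbb ER_h=\mathrm e\,c_h$.

For the limit, take $c_j=1/(k+1-j)$, which can be scaled to integers. Then $\sum_jc_j=\ln k+O(1)$. With $u_i=k-b_i$, the optimum is $X=\sum_iu_{i-1}/(u_i+1)$. Each term is at least 1, so $m\le X$. Since $x\ge\mathrm e\ln x$ and the $u_i$ are distinct,
$$X\ \ge\ \mathrm e\Big(\ln k-\sum_{i=1}^{m-1}\frac1{u_i}\Big)\ \ge\ \mathrm e(\ln k-1-\ln X).$$
Thus $X\ge(\mathrm e-o(1))\ln k$. □

Both algorithms are measured against the values $OPT_h$, which also bound the linear program from below. Theorem 3.3 and Corollary 3.5 therefore give the following.

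**Corollary 3.7** *The natural linear program has integrality gap $\beta_k$ for $k$-level min sum IC, and 4 for min ratio IC with $k$ unrestricted.*

## 4 The Gap Instance

The instance is a long tube with $s$ at one end and $t$ at the other. Its cross-section has a group of coordinates for each level before the last, and it is much wider in the earlier groups. A random point of the cross-section will supply the random choices of a bidding strategy. When level $\ell$ arrives, heavy edges make the cut independent of the first $\ell-1$ groups. This is the source of the forgetting.

### 4.1 Construction

Put $c_0=0$ and $C=4kc_k$. Let $\mathcal I$ be the family of subsets of $[k]$ of odd size, and let $d=|\mathcal I|$. Write $\chi_A(x)=\prod_{i\in A}x_i$.

Vertices will be points $y\in\mathbb Z^{\mathcal I}$. The *level* of coordinate $A$ is $\min A$, so $\{k\}$ is the only coordinate of level $k$. The *position* of $y$ is $y_{\{k\}}$, and its *offsets* are the numbers $y_A-y_{\{k\}}$ for $A\ne\{k\}$. Adding the all-ones vector $\mathbf 1$ changes the position and preserves the offsets.

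**Steps.** Let $\sigma$ be a random pattern with $\sigma_1=1$ in which the products $\sigma_i\sigma_{i+1}$ are independent with means $c_i/c_{i+1}$. Let $\pi$ be its law. Define $\delta(\sigma)\in\mathbb Z^{\mathcal I}$ by
$$\delta(\sigma)_A=\sum_{i:\ |A\cap[i,k]|\text{ odd}}(c_i-c_{i-1})\,\chi_{A\cap[i,k]}(\sigma).$$
Every coordinate has absolute value at most $c_k$. Let $g_j=\mathbb E[\sigma_j\delta(\sigma)]$.

**Lemma 4.1** *Every coordinate of $g_j$ of level at least $j$ equals $c_j$.*

**Proof.** Let $A=\{j_1<\dots<j_m\}$ with $m$ odd and $j\le j_1$, and put $j_0=0$. Then
$$\delta(\sigma)_A=\sum_{r\text{ odd}}(c_{j_r}-c_{j_{r-1}})\,\sigma_{j_r}\cdots\sigma_{j_m}.$$
For odd $r$, let $q_r$ be the product of $c_{j_{i-1}}/c_{j_i}$ over odd $i$ with $r<i\le m$. Thus $q_m=1$ and $q_{-1}=0$. The products $\sigma_j\sigma_{j_r},\ \sigma_{j_{r+1}}\sigma_{j_{r+2}},\dots$ are independent, so $\mathbb E[\sigma_j\sigma_{j_r}\cdots\sigma_{j_m}]=(c_j/c_{j_r})q_r$. Term $r$ therefore contributes $c_j(q_r-q_{r-2})$, and the sum telescopes. □

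**Parameters.** Let $D$ be a common denominator of the probabilities $\pi(\sigma)$. Put $P=Dc_1\cdots c_k$ and $r_k=P$. We choose small rationals $\eta$ and $\zeta$, then large integers $r_{k-1},\dots,r_1,L,N$, in this order. Each is sufficiently small or large in terms of those before it. Constants in $O(\cdot)$ depend only on $c,\eta,\zeta$.

The *tube* $\Lambda$ consists of all points whose level $j$ offsets have absolute value at most $(1+\eta)r_j$, for every $j<k$. Let $Q=\prod_{A\ne\{k\}}(2r_{\min A}+1)$. The tube has at most $(1+\eta)^dQ$ points at each position.

**Edges.** We join points of $\Lambda$ by three kinds of edges.

(i) For each $\sigma$, a *main edge* of type $\sigma$ joins $y$ to $y+\delta(\sigma)$. It has weight $\pi(\sigma)/Q$ and arrives at level 1.

(ii) A *grid edge* joins two points that differ by one in the position alone or in a single offset alone. It has weight $\eta/Q$ and arrives at level 1.

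(iii) For each $\ell\ge2$, a *tie* joins any two points that agree in all coordinates of level at least $\ell$. It has weight $C+1$ and arrives at level $\ell$.

Finally, merge all points of position at most $-N$ into $s$, merge all points of position at least $N$ into $t$, and delete loops. The resulting finite instance is $G$.

### 4.2 A Cheap Local Solution

**Proof of Theorem 3.3(i).** Give a nonterminal $y$ a string in which each pattern $x$ occurs
$$n_y(x)=L+2^{k-1}N\cdot[x\text{ is constant}]+\sum_{A\in\mathcal I}y_A\chi_A(x)$$
times. The length is $M=2^k(N+L)$. The function $\sum_{A\in\mathcal I}\chi_A$ equals $\pm2^{k-1}$ at the two constant patterns and vanishes elsewhere. Hence $n_y(x)\ge L-2dr_1\ge2^kc_k$. We now choose the permutations, starting with edges between nonterminals.

Consider a main edge of type $\sigma$. For each $i\in[k]$ and $b=\pm1$, convert $2^{k-2}(c_i-c_{i-1})$ entries of the string at $y$ as follows, using distinct entries throughout:
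$$(b,\dots,b,-\sigma_i,\dots,-\sigma_k)\ \longmapsto\ (b,\dots,b,\sigma_i,\dots,\sigma_k).$$
Let $m(x)$ be the resulting change in the count of $x$. For any $A\subseteq[k]$,
$$\sum_xm(x)\chi_A(x)=2^{k-2}\sum_{i,b}(c_i-c_{i-1})\,b^{|A\cap[1,i-1]|}\big(1-(-1)^{|A\cap[i,k]|}\big)\chi_{A\cap[i,k]}(\sigma).$$
This is 0 when $|A|$ is even and $2^k\delta(\sigma)_A$ when $|A|$ is odd. By Fourier inversion, $m=n_{y+\delta(\sigma)}-n_y$. The converted string is therefore a permutation of the string at the other end. Only conversions with $i\le h$ conflict by level $h$. They affect a fraction $2^{k-1}c_h/M\le c_h/(2N)$ of the entries.

Along a grid edge, the counts change by $\pm\chi_A$ or by $\pm\sum_{A\in\mathcal I}\chi_A$. The strings can thus be matched outside $2^{k-1}$ entries, a fraction at most $1/(2N)$.

The ends of a level $\ell$ tie have the same multiset of suffixes $(x_\ell,\dots,x_k)$, because summing over $x_1,\dots,x_{\ell-1}$ cancels every $\chi_A$ of lower level. Ties therefore cost nothing.

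On an edge at a terminal, the two strings differ in at most a fraction $L/(N+L)$ of the entries. The total weight of these edges is bounded independently of $N$.

Between nonterminals, the main edges weigh at most $2N(1+\eta)^d$ and the grid edges at most $2Nd\eta(1+\eta)^d$. The cost at level $h$ is thus at most $(1+\eta)^d(c_h+d\eta)$, plus a term that vanishes as $N\to\infty$. □

### 4.3 From Labelings to Strategies

Fix a labeling $f$ with $\mathrm{cost}_k(f)\le C$, and view it as a function on all of $\Lambda$. It cannot afford any tie. Hence **$f_\ell$ depends only on the coordinates of level at least $\ell$.**

For $j<k$, let $\tau_j\in\mathbb Z^{\mathcal I}$ have independent uniform entries in $\{-r_j,\dots,r_j\}$ at level $j$, and zeros elsewhere. Let $\tau_k=\theta\mathbf 1$, with $\theta$ uniform in $\{0,\dots,P-1\}$. Take these independently, and let $\tau'_1,\dots,\tau'_k$ be an independent copy. Put
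$$\xi=\tau_1+\dots+\tau_k,\qquad \xi^j=\tau_1+\dots+\tau_{j-1}+\tau'_j+\dots+\tau'_k,$$
so that $\xi^{k+1}=\xi$. For $p\in P\mathbb Z$, the point $p\mathbf 1+\xi$ is uniform on $PQ$ points with positions in $[p,p+P)$. Define
$$u_j(p)=\Pr\big[f(p\mathbf 1+\xi)\ne f(p\mathbf 1+\xi^j)\big].$$

Call $p\in P\mathbb Z$ *$j$-quiet* if both of the following hold:

- $u_i(p)\le\zeta$ for all $i\ge j$;
- the main edges that have differently labeled ends, and have an end at a position within $2P$ of $p$, weigh at most $\zeta$ in total.

A $j$-quiet position is also $(j+1)$-quiet.

**Lemma 4.2** *All but $O(r_j)$ elements of $P\mathbb Z$ are $j$-quiet.*

**Proof.** The second condition fails $O(1)$ times, since the edges in question weigh at most $C$ and each is counted for at most ten values of $p$. Since the $r_i$ decrease, it remains to show that $\sum_pu_j(p)=O(r_j)$ for every $j$.

Let $n$ be the number of values of $\tau_j+\dots+\tau_k$. The pair $(y,y')=(p\mathbf 1+\xi,\,p\mathbf 1+\xi^j)$ takes each of its values with probability $1/(PQn)$, and $y$ determines $p$. The difference $y'-y$ takes at most $2^dn$ values.

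For each difference, fix a sequence of at most $2dr_j$ grid steps that realizes it monotonically in the position and each offset. The resulting path from $y$ to $y'$ stays in $\Lambda$. If $f(y)\ne f(y')$, it contains a grid edge with differently labeled ends, and there are at most $CQ/\eta$ such edges. An edge, a difference and a step number determine $y$. Therefore
$$\sum_pu_j(p)\le\frac{(CQ/\eta)\cdot2^dn\cdot2dr_j}{PQn}=O(r_j).\qquad\square$$

**Zones.** A *$j$-gap* is a closed interval between consecutive $j$-quiet positions. It has length $O(r_j)$.

The bits $f_\ell(p\mathbf 1+\xi)$ and $f_\ell(p\mathbf 1+\xi^\ell)$ are independent and identically distributed. At an $\ell$-quiet $p$, the first therefore takes its majority value with probability at least $1-\zeta$. This value is $-1$ far to the left and $1$ far to the right. So we can choose an $\ell$-gap $I_\ell$ whose endpoints have different majority values.

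For $j\le\ell$, let $I_{j,\ell}$ be the $j$-gap containing $I_\ell$. Then $I_\ell=I_{\ell,\ell}\subseteq\dots\subseteq I_{1,\ell}$. List the endpoints of all these intervals as $p_0<\dots<p_m$, where $m\le k(k+1)$. *Segment* $i$ is $[p_{i-1},p_i]$. Its *zone* $z(i)$ is the largest $j$ such that it lies in some $I_{j,\ell}$, or 0 if there is none.

**Lemma 4.3** *A segment of zone $j\ge1$ has length $O(r_j)$. If also $j<k$, both of its endpoints are $(j+1)$-quiet.*

**Proof.** The segment lies in a $j$-gap, which bounds its length. Each of its endpoints is an endpoint of some $I_{j',\ell}$. If $j'\le j+1$, we are done. Otherwise the endpoint lies in $I_{j+1,\ell}$. It cannot be interior, since the segment would then lie in $I_{j+1,\ell}$ too. So it is an endpoint of that $(j+1)$-gap. □

**Test Points.** Set $y_0=p_0\mathbf 1$ and
$$y_i=y_{i-1}+(p_i-p_{i-1})\,g_{z(i)}/c_{z(i)},$$
using the direction $\mathbf 1$ in place of $g_{z(i)}/c_{z(i)}$ when $z(i)=0$. These are integer vectors by the choice of $P$.

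By Lemma 4.1, $y_i$ has position $p_i$, and a segment of zone $j$ changes only offsets of level below $j$. By Lemma 4.3, the level $\ell$ offsets of $y_i$ are thus $O(r_{\ell+1})$, which is negligible compared with $r_\ell$. Consequently the points
$$Y_i=y_i+\xi,\qquad Y_i^j=y_i+\xi^j$$
always lie in $\Lambda$. Moreover, the pair $(Y_i,Y_i^j)$ is within total variation distance $\zeta$ of $(p_i\mathbf 1+\xi,\,p_i\mathbf 1+\xi^j)$.

Let $\Delta_{i,h}$ be the event that $f_\ell(Y_{i-1})\ne f_\ell(Y_i)$ for some $\ell\le h$. The next lemma says that a crossing in zone $j$ costs $c_j$, even when it is made before level $j$.

**Lemma 4.4** *For every $h$, $\ \sum_{i=1}^m c_{z(i)}\Pr[\Delta_{i,h}]\le\mathrm{cost}_h(f)+2m\zeta$.*

**Proof.** Consider a segment $i$ of zone $j\ge1$. Fix a list of $D$ patterns in which each $\sigma$ occurs $D\pi(\sigma)$ times. A *round* goes through the list, taking the step $\sigma_j\delta(\sigma)$ along a main edge of type $\sigma$ for each entry. Its total displacement is $Dg_j$. Hence $(p_i-p_{i-1})/(Dc_j)$ rounds lead from $Y_{i-1}$ to $Y_i$. Along this walk, level $\ell$ offsets change by $O(r_{\ell+1})$, so the walk stays in $\Lambda$. Its positions stay within $2P$ of the segment.

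A given round starts at a given point with probability at most $1/(PQ)$. By considering positions, at most $P/(Dc_j)$ rounds can start there at all. For a main edge $e$ of type $\sigma$, each of the $D\pi(\sigma)$ relevant list entries determines where a round must start in order to use $e$ at that entry. The expected number of uses of $e$ is therefore at most
$$D\pi(\sigma)\cdot\frac{P}{Dc_j}\cdot\frac1{PQ}=\frac{w_e}{c_j}.$$

If $\Delta_{i,h}$ occurs, the walk uses an edge counted in $\mathrm{cost}_h(f)$. So $c_j\Pr[\Delta_{i,h}]$ is at most the weight of the counted edges that the walk can reach. Those with an end within $2P$ of $p_{i-1}$ or $p_i$ weigh at most $2\zeta$, by quietness. The rest have both ends strictly inside the segment, and these sets of edges are disjoint for different segments. Summing over $i$ gives the claim. □

**Proof of Theorem 3.3(ii).** Call an outcome of $(\tau,\tau')$ *typical* if:

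(a) for each segment $i$ of zone $j$ with $1\le j<k$, we have $f(Y_{i-1})=f(Y_{i-1}^{j+1})$ and $f(Y_i)=f(Y_i^{j+1})$;

(b) for each $\ell$ and each endpoint $p_i$ of $I_\ell$, the bit $f_\ell(Y_i)$ has the majority value at $p_i$.

By Lemma 4.3 and the total variation bound, each of these at most $2(m+k)$ equalities fails with probability at most $2\zeta$. Fix a value of $\tau'$ for which the outcome is atypical with conditional probability at most $4(m+k)\zeta$. The events $\Delta_{i,h}$ do not involve $\tau'$, so Lemma 4.4 still holds for all $h$.

Let $J_\ell$ be the least $j\ge\ell$ such that some segment $i$ of zone $j$ has
$$f_\ell(Y_{i-1}^{j+1})\ne f_\ell(Y_i^{j+1}),$$
and let $J_\ell=k$ if there is no such $j$. The points in this condition depend only on $\tau_1,\dots,\tau_j$, and $f_\ell$ ignores $\tau_1,\dots,\tau_{\ell-1}$. The strategy is therefore memoryless.

Consider a typical outcome. By (b), $f_\ell(Y_{i-1})\ne f_\ell(Y_i)$ for some segment $i$ inside $I_\ell$, and this segment has zone at least $\ell$. By (a), the defining condition of $J_\ell$ is then met. By (a) again, $\Delta_{i',\ell}$ occurs for some segment $i'$ of zone $J_\ell$. Distinct bids correspond to distinct segments, so
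$$\sum_{j\in\{J_1,\dots,J_h\}}c_j\le\sum_ic_{z(i)}\cdot[\Delta_{i,h}].$$
In an atypical outcome the left side is at most $kc_k$. Lemma 4.4 now gives
$$T_h\le\mathrm{cost}_h(f)+2m\zeta+4(m+k)kc_k\zeta\le\mathrm{cost}_h(f)+\varepsilon.\qquad\square$$

**Proof of Theorem 3.3(iii).** Part (i) gives $OPT_h\le c_h+\varepsilon$. For the other direction, let $f_1=\dots=f_h$ describe a minimum cut of $G_h$, and let $f_j$ describe a minimum cut of $G_j$ for $j>h$. Then $\mathrm{cost}_k(f)\le k(c_k+1)\le C$. By part (ii), $OPT_h=\mathrm{cost}_h(f)\ge T_h-\varepsilon\ge c_h-\varepsilon$. □

## 5 Online Bidding Revisited

The randomized strategy in Theorem 3.6 draws one number $U$ and remembers it forever. Theorem 3.4 shows that without memory, randomization does not improve on 4. As in the classical deterministic argument, we track the largest growth factor from one bid to the next. A memoryless strategy may abandon bids and return to them, so we measure growth using the smallest bid that it has yet to use.

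**Proof of Theorem 3.4.** Choose a rational $q>1$ with $\rho q<4$, and let $c_j$ be proportional to $q^j$. We fix $k$ at the end. Suppose a memoryless strategy has $T_h\le\rho c_h$ for all $h$. Define
$$F_a=\min_{\ell\ge a}J_\ell,\qquad V_a=\mathbb E\,c_{F_a},\qquad \nu_a=\max_{a\le j<k}\frac{V_{j+1}}{c_j}.$$
Since $c_a\le V_a\le T_a$, we have $1\le\nu_a<4$. We claim that for $a<h$,
$$V_h-V_a\le(\nu_a-1)(T_h-V_h).\tag{1}$$

Let $X=\{J_\ell:\ a\le\ell<h,\ J_\ell<F_h\}$. These bids have all been paid for by level $h$, and all are smaller than $J_h$. Thus
$$\mathbb E\sum_{j\in X}c_j\le T_h-V_h.\tag{2}$$

The set $X\cup\{F_h\}$ has least element $F_a$ and greatest element $F_h$. In this set, the successor of any $j\in X$ is at most $F_{j+1}$. Indeed, $F_{j+1}$ equals $J_\ell$ for some $\ell>j$. It therefore exceeds $j$, and it either belongs to $X$ or is at least $F_h$. Telescoping gives
$$c_{F_h}-c_{F_a}\le\sum_{j\in X}(c_{F_{j+1}}-c_j).$$

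The event $j\in X$ is determined by $\tau_1,\dots,\tau_j$, whereas $F_{j+1}$ is determined by $\tau_{j+1},\dots,\tau_k$. They are independent, so
$$V_h-V_a\le\sum_{j=a}^{k-1}\Pr[j\in X]\,(V_{j+1}-c_j)\le(\nu_a-1)\,\mathbb E\sum_{j\in X}c_j .$$
Together with (2), this proves (1).

Rearranging (1) gives $V_h\le V_a+(1-1/\nu_a)T_h$. Take $h=j+1$ with $a\le b\le j<k$, divide by $c_j$, and maximize over $j$:
$$\nu_b\ \le\ \rho q^{a-b}+\rho q\Big(1-\frac1{\nu_a}\Big)\ \le\ \rho q^{a-b}+\nu_a-g,\qquad g=2\sqrt{\rho q}-\rho q .$$
The second inequality uses $\nu_a+\rho q/\nu_a\ge2\sqrt{\rho q}$. We have $g>0$ because $\rho q<4$.

Choose $m$ with $\rho q^{-m}\le g/2$. Then $\nu_{a+m}\le\nu_a-g/2$ whenever $a+m<k$. For $k=m\lceil6/g\rceil+2$ we obtain $\nu_{k-1}<1$, a contradiction. □

Hartline and Sharp attribute the difficulty of an online problem to two sources: ignorance of the future, and the obligation to keep earlier purchases. In the positive instances of Theorem 3.2, the future is known and keeping earlier purchases is almost free. Under the SSEH, computation alone can still cost the entire factor 4.

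## 6 Extensions

We have not proved Theorem 3.2 from the UGC, which gives us only $\mathrm e-\varepsilon$ hardness for min ratio, through Theorem 3.1. A proof of Hypothesis B.1 would remove the need for the SSEH. Constant-factor NP-hardness of uniform sparsest cut has been announced [17], but its main theorem does not promise that the sparse cut has constant measure, and our reduction needs this.

The min ratio threshold for fixed $k$ also remains open. For two levels it lies between $4/3$, under the UGC, and the golden ratio [1]. Finally, our instances are high-dimensional, and planar networks may admit better algorithms.

## A Lifting the Gap Instance

Fix $G$ from Theorem 3.3, with its local solution of width $M$, and again let $C=4kc_k$. These objects have constant size. Let $\Gamma$ be the symmetric group on $[M]$. We replace every nonterminal of $G$ by a large graph that either hides a consistent choice of index in $[M]$ or is expensive to split.

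A *frame* consists of a finite probability space $(Z,\mu)$, a measure-preserving action of $\Gamma$ on $Z$, an edge-weighted graph on $Z$, and a partition of $Z$ into $\Gamma$-invariant *clouds*. Write $w(\partial X)$ for the weight of the edges leaving $X\subseteq Z$.

- The frame is *$\lambda$-good* if some $\iota:Z\to[M]$ satisfies $\mu\{z:\iota(\gamma z)\ne\gamma\iota(z)\}\le\lambda$ for every $\gamma\in\Gamma$, and the edges whose ends differ under $\iota$ weigh at most $\lambda$.
- The frame is *$\lambda$-rigid* if every $X\subseteq Z$ differs from some union of clouds on a set of measure at most $\lambda(1+w(\partial X))$.

Appendix B proves the following.

**Lemma A.1** *For all $M$ and $\lambda>0$, the UGC implies that it is NP-hard to distinguish $\lambda$-good frames from $\lambda$-rigid frames. The SSEH implies the same for frames with a single cloud.*

**The Lift.** The lifted instance has vertices $s$, $t$, and $(u,z)$ for each nonterminal $u$ of $G$ and each $z\in Z$. We read $(s,z)$ as $s$ and $(t,z)$ as $t$. For every edge $e=uu'$ of $G$ and every $z$, join $(u,z)$ to $(u',\gamma_ez)$ by an edge of weight $w_e\mu(z)$ that arrives with $e$. On each set $\{u\}\times Z$, place a copy of the frame's graph, arriving at level 1.

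**Lemma A.2** *The lift has the same values $OPT_h$ as $G$. If $\lambda$ is small enough in terms of $G$, $M$ and $\varepsilon$, then:*

*(i) for a $\lambda$-good frame, some solution has $v(S_h)\le c_h+2\varepsilon$ for all $h$;*

*(ii) for a $\lambda$-rigid frame with clouds $Z_i$, every solution with $v(S_k)\le C$ yields labelings $f^i$ of $G$ such that $v(S_h)\ge\sum_i\mu(Z_i)\,\mathrm{cost}_h(f^i)-\varepsilon$ for all $h$.*

**Proof.** A cut of $G_h$ lifts to a cut of equal weight. Conversely, given a cut of the lift at level $h$, let $\phi(u)$ be the measure of those $z$ with $(u,z)$ on the sink side. The cut weighs at least $\sum_{e=uu'\in G_h}w_e|\phi(u)-\phi(u')|$. This is the expected weight of a random threshold cut of $\phi$, so it is at least $OPT_h$.

(i) Since $\Gamma$ is transitive on $[M]$, each value of $\iota$ has probability at most $1/M+\lambda$. Label $(u,z)$ by $x_u(\iota(z))$. By level $h$, the copies of $e$ cost at most $w_e(z_{e,h}+M\lambda+\lambda)$, where $z_{e,h}$ is the length in the local solution. Each copy of the frame costs at most $\lambda$. Now apply Theorem 3.3(i).

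(ii) Let $f$ be the labeling given by the solution. For each nonterminal $u$ and each $\ell$, the set $X=\{z:f_\ell(u,z)=1\}$ has $w(\partial X)\le C$. Replace it by a nearby union of clouds. For each $u$, this changes the labels on measure at most $k\lambda(1+C)$. The cost of the copies of $e$ thus changes by at most $2k\lambda(1+C)w_e$. The new labels define one labeling $f^i$ of $G$ per cloud. Since clouds are invariant, the copies of the edges of $G$ now cost exactly $\sum_i\mu(Z_i)\,\mathrm{cost}_h(f^i)$. □

**Proof of Theorems 3.1 and 3.2.** Lift the frames of Lemma A.1. A good frame gives a solution with $\mathcal R\le(1+2\varepsilon)/(1-\varepsilon)$. In the rigid case, a solution with $v(S_k)>C$ already meets both lower bounds below, so assume $v(S_k)\le C$.

For Theorem 3.1, choose $c$ with $\mathrm{bid}(c)\ge(\beta_k-\varepsilon)\sum_hc_h$. Lemma A.2(ii) and Corollary 3.5 give
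$$\mathcal V\ge\mathrm{bid}(c)-2k\varepsilon\ge\frac{\beta_k-3\varepsilon}{1+\varepsilon}\sum_hOPT_h .$$

For Theorem 3.2, take $c$ from Theorem 3.4 with $\rho=4-\varepsilon$, and use frames with a single cloud. Lemma A.2(ii) then yields a single labeling of $G$. By Corollary 3.5, $v(S_h)\ge\rho c_h-2\varepsilon$ for some $h$. Hence $\mathcal R\ge(4-3\varepsilon)/(1+\varepsilon)$.

To remove the weights, first cap them at $2C$, which affects none of these bounds. If there are $n$ edges, round each weight to a multiple of $\varepsilon/n$. Every cost changes by at most $\varepsilon$. As in [1], replace an edge of weight $i\varepsilon/n$ by $i$ parallel unweighted paths of length two.

For directed graphs, replace each edge $uu'$ by two new vertices $a,b$ and the arcs $ua,\,u'a,\,ab,\,bu,\,bu'$. Cutting $ab$ is at least as useful as cutting any other of these arcs, so all optimal values are preserved. Rescaling $\varepsilon$ completes the proof. □

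## B Constructing Frames

Let $\Psi_\rho(m)$ be the probability that two $\rho$-correlated standard Gaussians both lie in a given half-line of measure $m$. For $0<\alpha\le1$,
$$m-\Psi_{1-\alpha}(m)\ge\tfrac13\sqrt\alpha\;m(1-m).\tag{3}$$
To see this, put $\vartheta=\arccos(1-\alpha)\ge\sqrt{2\alpha}$. Rotate a Gaussian into an independent one in $n=\lceil\pi/(2\vartheta)\rceil\le3/\sqrt\alpha$ equal steps. Since $\Psi_\rho$ increases with $\rho$, each step changes membership in the half-line with probability at most $2(m-\Psi_{1-\alpha}(m))$. The whole rotation changes it with probability $2m(1-m)$. A union bound gives (3).

### B.1 Frames from Unique Games

A unique game is a bipartite multigraph on $U\cup V$ with a permutation $\pi_e$ of $[R]$ on each edge. An assignment $a$ satisfies $e=uv$ if $\pi_e(a(v))=a(u)$. The UGC states that for every $\kappa>0$ there is an $R$ for which it is NP-hard to distinguish games in which a fraction $1-\kappa$ of the edges can be satisfied from games in which at most a fraction $\kappa$ can. We sample vertices in proportion to their degrees.

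We use the Majority Is Stablest theorem for product spaces [16]. For every finite uniform probability space $\Gamma$ and all $\alpha,\alpha'\in(0,1)$, there are $\tau>0$ and $d_0$ with the following property. If $F:\Gamma^R\to[0,1]$ has all degree-$d_0$ influences at most $\tau$, then
$$\mathbb E[F(x)F(x')]\le\Psi_{1-\alpha}(\mathbb EF)+\alpha'.$$
Here $x$ is uniform, and $x'$ resamples each coordinate of $x$ independently with probability $\alpha$. We take $\alpha'=\alpha$.

**Proof of Lemma A.1, first part.** Choose $\alpha$ small in terms of $\lambda$, and then $\kappa\le\alpha$ small in terms of $\alpha,\tau,d_0$. Let $Z=V\times\Gamma^R$, with the product measure and clouds $\{v\}\times\Gamma^R$. The group acts by multiplying all $R$ coordinates on the left.

To sample a frame edge, pick $u\in U$, two independent edges $e=uv$ and $e'=uv'$ at $u$, and a pair $x,x'$ as above. Join $(v,x\circ\pi_e)$ to $(v',x'\circ\pi_{e'})$. Each edge has weight $\alpha^{-3/4}$ times its probability.

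Suppose $a$ satisfies a fraction $1-\kappa$ of the game. Let $\iota(v,x)$ be the image of 1 under the permutation $x_{a(v)}$. Then $\iota(\gamma z)=\gamma\iota(z)$ always. The edges on which $\iota$ changes weigh at most $\alpha^{-3/4}(\alpha+2\kappa)\le\lambda$. So the frame is good.

Suppose instead that the game has value at most $\kappa$. Given $X\subseteq Z$, let $F_v$ be its indicator on the cloud of $v$, and put $F_u(x)=\mathbb E_{e=uv}F_v(x\circ\pi_e)$. Let $m_v$ and $m_u$ be their means.

We apply the decoding of [14]. If coordinate $i$ of $F_u$ has degree-$d_0$ influence above $\tau$, then by convexity $\pi_e^{-1}(i)$ has degree-$d_0$ influence at least $\tau/2$ on $F_v$ for at least a fraction $\tau/2$ of the edges $e=uv$. Each $v$ has at most $2d_0/\tau$ such coordinates. Assign $i$ to $u$ and a random such coordinate to $v$. If this applied to a fraction $\alpha$ of the vertices $u$, the game would have value at least $\alpha\tau^2/(4d_0)>\kappa$.

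So Majority Is Stablest applies to all but a fraction $\alpha$ of the $F_u$. For the rest we use $\mathbb E[F_u(x)F_u(x')]\le m_u$. By (3),
$$w(\partial X)=2\alpha^{-3/4}\,\mathbb E_u\big[m_u-\mathbb E[F_u(x)F_u(x')]\big]\ \ge\ \tfrac23\alpha^{-1/4}\,\mathbb E_u[m_u(1-m_u)]-4\alpha^{1/4}.$$
By concavity, the distance from $X$ to the nearest union of clouds is
$$\mathbb E_v\min(m_v,1-m_v)\le2\,\mathbb E_u[m_u(1-m_u)]\le3\alpha^{1/4}\big(w(\partial X)+4\alpha^{1/4}\big).$$
So the frame is rigid. □

### B.2 Frames from Balanced Cuts

The SSEH states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish regular graphs having a set of measure $\delta$ with edge expansion at most $\eta$ from those in which all such sets have expansion at least $1-\eta$. We need only the following consequence.

**Hypothesis B.1** *For every $K$ there is a $b\in(0,1/2]$ such that, for every $\kappa>0$, it is NP-hard to distinguish the following cases for an edge-weighted graph $H$ with a probability measure $\mu$ on its vertices:*

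*(Yes) some set $A$ has $b\le\mu(A)\le1/2$ and $w(\partial A)\le b$;*

*(No) every set $A$ has $w(\partial A)\ge K\mu(A)(1-\mu(A))-\kappa$.*

To derive it, let $\mu$ be the stationary measure of a graph, and let $E(A)$ be the probability that a stationary random step goes from $A$ to its complement. We use Raghavendra, Steurer and Tulsiani [11, Theorem 3.5], with their parameters $q=2$ and $\varepsilon=2\alpha$. For all small $\alpha$ and all $\kappa'>0$, the SSEH makes it NP-hard to distinguish the following cases:

- some $A$ has $\mu(A)=1/2$ and $E(A)\le\alpha+o(\alpha)$;
- every $A$ has $E(A)\ge\mu(A)-\Psi_{1-\alpha}(\mu(A))-\kappa'$.

Scale the weights so that $w(\partial A)=E(A)/(4\alpha)$. By (3), this gives Hypothesis B.1 with $b=1/2$ and $K=1/(12\sqrt\alpha)$.

**Proof of Lemma A.1, second part.** Choose $n_0$ with $M^2\mathrm e^{-n_0}\le\lambda$. Put $\omega=\lambda/(M(n_0+1))$ and $K=2/(\lambda\omega)$. Take $b$ from Hypothesis B.1, and put $n=\lceil n_0/b\rceil$ and $\kappa=1/(\omega nM)$.

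A point of $Z$ consists of $M$ blocks, each an $n$-tuple of vertices of $H$. We use the product measure and a single cloud, and $\Gamma$ permutes the blocks. For each of the $nM$ coordinates and each setting of the others, place a copy of $H$ along that coordinate. Multiply its weights by $\omega$ times the probability of the setting. Since $nM$ is constant, the frame has polynomial size.

In the Yes case, record for each block its vector of memberships in $A$. Let $\iota$ select the first block whose vector is lexicographically largest. Two given blocks have equal vectors with probability at most $(1-b)^n\le\mathrm e^{-n_0}$. When all vectors differ, $\iota(\gamma z)=\gamma\iota(z)$ for every $\gamma$. An edge changes $\iota$ only if it crosses $A$, so such edges weigh at most $\omega nMb\le\lambda$. The frame is good.

In the No case, fix $X\subseteq Z$ and apply the No inequality in every copy of $H$. By the Efron–Stein inequality, the expected variances of the indicator of $X$ along the individual coordinates sum to at least its total variance. Hence
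$$w(\partial X)\ge\omega K\mu(X)(1-\mu(X))-\omega nM\kappa=\frac2\lambda\,\mu(X)(1-\mu(X))-1 .$$
It follows that $\min(\mu(X),1-\mu(X))\le\lambda(1+w(\partial X))$. The frame is rigid. □
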